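# Asymmetric Swap Equilibria under Uniform Link and Vertex Destruction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kliemann, Shirazi Sheykhdarabadi and Srivastav proved that connected swap equilibria on $n$ players have social cost $O(n)$ when one uniformly random edge, bridge or vertex is destroyed. They left open the asymmetric case, in which only the owner of an edge may swap it. We determine the worst social cost of connected asymmetric swap equilibria for all three destroyers. It is $\Theta(n\log n)$ for edges and for bridges, but $\Theta(n^{4/3})$ for vertices.

For uniform vertex destruction we obtain a tight bound for every number of edges. With $n-1+k$ edges, the worst connected equilibrium has social cost
$$\Theta\Big(n\log\big(2+\tfrac{n}{k+1}\big)+n\min\{k,\;n^{3/5}k^{-4/5}\}\Big),$$
where the minimum is $0$ for $k=0$. The lower bounds hold even if a player may rewire all of her edges at once.

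## 1 Introduction

In a network formation game, the vertices of a graph are players who choose their links selfishly. In the *destruction model* [9, 10], one edge or vertex of the resulting graph is destroyed at random. A player's cost is the expected number of players that she can then no longer reach, and the social cost is the sum of these costs.

In a *swap equilibrium* (SE) [1], no player benefits from deleting an incident edge or moving its other end. In an *asymmetric swap equilibrium* (ASE) [11], each edge belongs to one of its endpoints, and only this owner may delete or move it. An SE is an ASE under any assignment of owners. We ask how far the known upper bounds for SE extend to this larger class. All equilibria in this paper are assumed to be connected.

### Previous and Related Work

Kliemann [9] studied edge destruction when edges are bought at a fixed price. Kliemann, Shirazi Sheykhdarabadi and Srivastav [10] brought in swaps and vertex destruction. They bounded the social cost of SE by $O(n)$ for the uniform edge, bridge and vertex destroyers. For the last of these, they showed that every SE is two-connected or a star. They proposed ASE as a direction for further work. The destruction model is also treated in the theses [7, 12], and other models of attack appear in [2, 5, 8]. We know of no earlier super-linear lower bound or sub-quadratic upper bound for ASE under uniform vertex destruction.

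The following results on edge ownership are closest to ours.

- Ehsani et al. [6] give each player a fixed number of edges and let her minimize her sum of distances. Equilibrium trees then have diameter $O(\log n)$, which is tight, and all connected equilibria have diameter $2^{O(\sqrt{\log n})}$. On trees, our three games are equivalent to the distance game. Our halving argument for bridges and our use of binary trees come from their work.
- Mihalák and Schlegel [11] show that an ASE for the sum of distances has at most one non-trivial two-edge-connected component.
- Kliemann [9, Prop. 9.2] shows that a suitably owned path is a Nash equilibrium, hence an ASE, against the *extreme* edge destroyer, which picks a most damaging edge. Its social cost is $\Theta(n^2)$, the largest possible order.

For the extreme and the degree-proportional vertex destroyers of [10], a star whose center owns all edges is trivially an ASE of quadratic cost. So among the six destroyers of [10], only the three uniform ones remain to be settled.

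### Our Contribution

We prove the bounds on the worst social cost in the last column.

| Destroyer | SE [10] | ASE |
|---|---|---|
| uniform edge | $\Theta(n)$ | $\Theta(n\log n)$ |
| uniform bridge | $\Theta(n)$ | $\Theta(n\log n)$ |
| uniform vertex | $\Theta(n)$ | $\Theta(n^{4/3})$ |

In the first two rows the new part is the upper bound, which shows that no equilibrium is asymptotically worse than the known trees.

Our main result concerns the last row. Put
$$\mu(n,k):=\min\{k,\,n^{3/5}k^{-4/5}\},\qquad \Phi(n,k):=\log\Big(2+\frac n{k+1}\Big)+\mu(n,k),$$
with $\mu(n,0):=0$. For every feasible $k$, the worst ASE with $n-1+k$ edges under the uniform vertex destroyer has social cost $\Theta(n\,\Phi(n,k))$. Thus $n^{1/3}$ spare edges make the worst case polynomially worse than having none. The linear bound of [10] returns only at $k=\Omega(n)$.

The basic example consists of a few chains of $\Theta(n^{1/3})$ cycles, each of length $\Theta(n^{2/3})$. A player could bypass many cutvertices with one swap. However, ownership is arranged so that doing so turns a constant fraction of her own cycle into a dangling path, which costs at least as much as she gains. The upper bound rests on finding many disjoint paths that a player could give up in this way.

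### Open Problems

We do not determine the leading constants, or the dependence on $k$ for the two edge destroyers. It would also be interesting to know whether natural swap dynamics reach the bad equilibria.

## 2 Model and Notation

Graphs are simple unless stated otherwise, $n\ge3$, and logarithms are to base $2$. A *network* is a connected graph $G=(V,E)$ on $n$ vertices in which each edge is owned by one of its endpoints. The *surplus* of a connected graph is $k(G):=|E|-|V|+1$. It is the sum of the surpluses of the blocks. A block is *cyclic* if it is not a bridge.

If $a$ owns $ab$ and $c\ne a$ is not adjacent to $a$, the *swap* $(a,b,c)$ replaces $ab$ by $ac$. A network is an *ASE* if no player can strictly lower her cost by a swap or by deleting one of her edges. It is a *budget equilibrium* if no player can strictly lower her cost by deleting any number of her edges and building at most that many new incident edges. Every budget equilibrium is an ASE. A move that disconnects the graph has infinite cost. We write $G'$ for the graph after a move and $\mathrm{SC}(G)$ for the social cost.

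**Edge Destruction.** The *relevance* of an edge $e$ for $a$ is the number of vertices that $a$ cannot reach in $G-e$. Under the *uniform edge destroyer*, the cost of $a$ is the average relevance of all edges. Under the *uniform bridge destroyer*, it is the average relevance of all bridges, or $0$ if there are none. The *islands* are the components left after deleting all bridges.

**Vertex Destruction.** The *uniform vertex destroyer* deletes all edges at a uniformly random vertex. We say that $u\notin\{a,w\}$ *separates* $a$ from $w$ if these two vertices lie in different components of $G-u$. The pair $(u,w)$ is then a *threat* to $a$. If $X(a)$ is the number of threats to $a$, her cost is $(2(n-1)+X(a))/n$. So players minimize their number of threats, and
$$\mathrm{SC}(G)=2(n-1)+\frac1n\sum_{a\in V}X(a).\tag{1}$$

**The Root.** For the upper bounds, fix a spanning tree of $G$ and a vertex $r$ whose deletion splits this tree into components of size at most $n/2$. For a bridge $e$, let $\nu(e)$ be the size of the side not containing $r$. For $u\ne r$, let $D(u)$ consist of $u$ and the vertices that $u$ separates from $r$. Then $\nu(e)\le n/2$ and $|D(u)|\le n/2$.

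## 3 Uniform Edge and Uniform Bridge Destruction

Call everything outside the island of $r$ *outer*, and let $N$ be the number of outer vertices. The first lemma adapts [6, Thm. 3.3].

**1 Lemma.** *In an ASE for the uniform edge or uniform bridge destroyer, $\sum_e\nu(e)\le N(1+\log n)$, where the sum is over all bridges.*

*Proof.* Let $e_1,\dots,e_h$ be the bridges between $r$ and an outer vertex, in order from $r$, and put $\nu_i:=\nu(e_i)$. It suffices to show $h\le1+\log n$. Each swap below replaces a bridge by a bridge of equal relevance and changes only one other relevance for the swapping player.

Let $2\le i<h$. If the endpoint of $e_i$ farther from $r$ owned it, she could swap it to the endpoint of $e_{i-1}$ nearer to $r$. The relevance of $e_{i-1}$ would fall from $n-\nu_{i-1}\ge n/2$ to $\nu_{i-1}-\nu_i<n/2$. So the nearer endpoint owns $e_i$.

She can swap it to the farther endpoint of $e_{i+1}$, which changes the relevance of $e_{i+1}$ from $\nu_{i+1}$ to $\nu_i-\nu_{i+1}$. Hence $\nu_{i+1}\le\nu_i/2$. For $h\ge2$ we get $1\le\nu_h\le n/2^{h-1}$. ∎

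The uniform bridge destroyer could still do great damage if there were only a few bridges. We exclude this next.

**2 Lemma.** *An ASE for the uniform bridge destroyer with $\beta\ge1$ bridges satisfies $N\le520\beta$.*

*Proof.* We may assume $n\ge100$. A *gate* is an outer neighbor of $r$. It is joined to $r$ by a bridge, so each island has at most one gate.

**Claim A.** *If $a$ is not a gate and owns an edge $ab$ of an outer island, then the swap $(a,b,r)$ creates new bridges of total relevance at least $n/2$ for $a$.*

The edges that were bridges between $a$ and $r$ cease to be bridges. There is at least one, and each had relevance at least $n/2$. The other bridges keep their relevances, which are at most $n/2$. They are strictly smaller than those of the first kind, since at most one bridge has $\nu(e)=n/2$. So the swap is improving if it creates no bridge.

Suppose it creates bridges of total relevance below $n/2$. If $j$ old bridges of total relevance $R$ remain, the new cost is below $(R+n/2)/(j+1)$. The old cost is at least this value. This contradiction proves the claim.

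**Claim B.** *No cycle in an outer island has three consecutive vertices of degree $2$ in $G$.*

Otherwise let $ab$ be an edge between two of them, owned by $a$, and let $c$ be the other neighbor of $b$. Then $ac\notin E$, since $G$ is not a triangle. The swap $(a,b,c)$ makes $b$ a leaf and affects no other bridge or relevance. It adds the value $1$ to an average exceeding $1$, so it is improving. This proves the claim.

We now use the standard cactus representation of small cuts (cf. [4]). Identify vertices that are joined by three edge-disjoint paths, and discard loops. This gives a multigraph $K$, whose vertices we call *nodes*. The edge cuts of size at most $2$ are the same in $G$ and $K$, and any two nodes are separated by such a cut. So every block of $K$ is a bridge of $G$ or a cycle, possibly of length $2$.

A new bridge in Claim A forms a cut together with $ab$, so both lie on one cycle of $K$. Its relevance for $a$ is the size of the side of this cut not containing $r$. In particular, an edge of an outer island that touches no gate is not discarded as a loop. This has two consequences.

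- Every outer vertex is an endpoint of an edge of $K$. Indeed, a vertex on no bridge is not a gate and has two edges in its island, at most one of which touches a gate.
- A node of degree $2$ on an outer cycle of $K$ is a single vertex of degree $2$ in $G$. Indeed, it contains no gate, hence spans no edge, and each of its vertices has degree at least $2$.

Root $K$ at the node of $r$. Let $K_v$ consist of the node $v$ and everything that $v$ separates from the root. Call $v$ *heavy* if $K_v$ represents at least $n/20$ vertices of $G$. If there is a heavy outer node, take a lowest one $v$ and put $H:=K_v$. Otherwise let $H$ consist of all edges of $K$ with an outer endpoint. In both cases, only the top node of a cycle of $H$ can be heavy.

Let $Z$ be a cycle of $H$, and let $d(Z)$ count its nodes of degree at least $3$ in $K$. These include its top node. By Claim B, $Z$ has at most $3d(Z)$ edges.

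Suppose $d(Z)\le2$. If an edge of $Z$ touched no gate, Claim A would give $5(n/20+4)\ge n/2$, which is false. So all edges of $Z$ touch the gate of its island. Hence $Z$ has length $2$ and its top node contains this gate. Its other node has degree at least $3$, because $G$ is simple. Call such cycles *special*. No special cycle lies below another.

It follows that every cycle of $H$ has a block below it, so the lowest blocks of $H$ are bridges. Thus there are at most $\beta$ special cycles. Every other cycle $Z$ has $d(Z)-1\ge2$ children in the block-cutvertex tree. Counting leaves gives $\sum(d(Z)-2)\le\beta$ over these cycles. Since $3d\le9(d-2)$ for $d\ge3$,
$$|E(H)|\le\beta+2\beta+9\beta=12\beta.$$
If no outer node is heavy, then $N\le24\beta$. Otherwise at most two further edges of $K$ touch $K_v$, so $n/20\le24\beta+2\le26\beta$. ∎

**3 Theorem.** *For the uniform edge destroyer and for the uniform bridge destroyer, the maximum social cost of a connected ASE is $\Theta(n\log n)$.*

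*Proof.* A bridge $e$ separates at most $2n\,\nu(e)$ ordered pairs. It is destroyed with probability $1/|E|\le1/N$ or $1/\beta\le520/N$, respectively. Lemma 1 gives the upper bound.

On a tree, both destroyers give $a$ the cost $(n-1+X(a))/(n-1)$, and every move of finite cost yields a tree. So the tree in Theorem 7 below (the case $k=0$) is a budget equilibrium here as well. Its social cost is $\Omega(n\log n)$. ∎

## 4 Uniform Vertex Destruction: Lower Bound

From now on we consider the uniform vertex destroyer. Define
$$\mathrm{gain}(a,c):=\sum_{u\text{ separating }a\text{ from }c}|\text{component of }c\text{ in }G-u|.$$
This is $0$ if $a$ and $c$ lie in a common block.

**4 Remark.** *Let player $a$ make a move such that $G'$ is connected.*

(i) *A threat $(u,w)$ to $a$ disappears if and only if a new edge ends in the component of $w$ in $G-u$. In particular, a swap $(a,b,c)$ removes exactly $\mathrm{gain}(a,c)$ threats.*

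(ii) *If a swap $(a,b,c)$ creates a threat $(u,w)$ to $a$, then $u$ separates $a$ from $b$ in $G'$, and $w$ lies in the component of $b$ in $G'-u$.*

*Proof.* (i) This component does not contain $a$. So it stays connected, and only new edges can leave it in $G'-u$.

(ii) An $a$-$w$ path in $G-u$ must start with $ab$, and the rest of it survives in $G'-u$. ∎

**5 Definition.** A *bead of order $\lambda\in\mathbb N$* is a cycle with two distinguished vertices, its *poles*. Each of the two arcs between the poles contains a *sink*, with at least $\lambda$ inner vertices of the arc on either side of it. Every edge is owned by the endpoint that is farther from the sink along the arc.

```
      • → • → sink ← • ← •
    ↗                      ↖
 pole                      pole
    ↘                      ↙
      • → • → sink ← • ← •
```
*A bead of order 2. Arrows point away from the owner.*

A *necklace of length $q$* is a chain of $q$ beads, where the $j$th bead has poles $v_{j-1}$ and $v_j$ and the beads are otherwise disjoint. A *bouquet* consists of a center $o$, any number of necklaces sharing only $v_0=o$, and any number of disjoint perfect binary trees whose roots are joined to $o$. Each bridge is owned by its endpoint nearer to $o$.

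Every cycle on at least $4\lambda+4$ vertices can be made a bead of order $\lambda$. The surplus of a bouquet is its number of beads.

**6 Lemma.** *Let $G$ be a bouquet whose trees have at most $s$ vertices each, with $s=0$ if there are none. Suppose that for every player $a$ on a bead there is a $\lambda$ such that all beads containing $a$ have order at least $\lambda$, and*
$$\max\{s^2,\mathrm{gain}(a,c)\}\le\lambda^2/2\qquad\text{for all }c\in V.$$
*Then $G$ is a budget equilibrium.*

*Proof.* Suppose a component $T$ of $G-a$ is a perfect binary tree, joined to $a$ by a single edge $ac$. The number of threats $(u,w)$ with $w\in T$ is $\sum_{w\in T}\mathrm{dist}_T(c,w)$. This is smallest when $c$ is the root of $T$, since a step away from the root approaches fewer than half of the vertices. A player on no bead needs one edge for each tree below her and has none to spare. So she cannot improve.

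Now let $a$ lie on a bead and make a move that keeps the graph connected. For each deleted bead edge $ab$, let its *territory* be the first $\lambda+1$ vertices $b=t_0,t_1,\dots,t_\lambda$ on its arc, in the direction away from $a$. They are inner vertices of the arc and have degree $2$ in $G$. The territories are disjoint, since $a$ owns at most one edge on each arc.

Call a territory *abandoned* if no new edge ends in it. In that case, $(t_l,t_i)$ is a new threat for all $0\le i<l\le\lambda$. So if $j$ territories are abandoned, there are at least $j\lambda^2/2$ new threats $(u,w)$ with $w$ on a bead.

Reserve one new edge for each territory that is not abandoned. If $a=o$, also reserve one new edge into each tree whose bridge to $o$ was deleted. At most $j$ new edges are unreserved. A new edge into a territory removes no threat.

If $a\ne o$, each unreserved edge removes at most $\lambda^2/2$ threats. If $a=o$, the same holds for unreserved edges into necklaces, and we count the trees separately. A tree with exactly one edge to $o$ in $G'$ accounts for at least as many threats as before. Any other tree receives an unreserved edge and accounted for at most $s^2\le\lambda^2/2$ threats in $G$. In both cases, $a$ saves at most $j\lambda^2/2$ threats and does not improve. ∎

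**7 Theorem.** *For all $n\ge3$ and $0\le k\le\binom{n-1}2$, the uniform vertex destroyer admits a connected budget equilibrium with $n$ vertices, surplus $k$ and social cost $\Omega(n\,\Phi(n,k))$.*

*Proof.* A star owned by its center is a budget equilibrium with $k=0$. For $k\ge1$, so is a Hamiltonian cycle with $k-1$ chords, since it has no threats. By (1), both have social cost at least $2(n-1)$. It therefore suffices to treat each summand of $\Phi$ separately, and only when it exceeds a constant.

**The polynomial term.** Let $\mu:=\mu(n,k)\ge100$ and $\ell:=n/k$. By definition, $\mu\le k$ and $\mu^5\le\ell^4/n$. Multiplying these gives $\mu^2\le\ell$, and hence $\mu^3\le n$ and $\ell\ge10^4$. Put
$$q:=\lfloor\mu/100\rfloor,\qquad\lambda:=\big\lceil\max\{\ell,2\sqrt{qn}\}\big\rceil,\qquad S:=q(4\lambda+3).$$
A necklace of $q$ beads of order $\lambda$, each on $4\lambda+4$ vertices, has $S$ vertices besides $o$. Call it *long*. The inequalities for $\mu$ yield
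$$S\le\max\{5q\ell,\,10q^{3/2}\sqrt n\}\le\frac n{20},\qquad qS\le\max\{5q^2\ell,\,10q^{5/2}\sqrt n\}\le\frac{\ell^2}{2000}.\tag{2}$$

Take $t:=\lfloor n/(2S)\rfloor$ long necklaces. They use $tS\in[0.45n,0.5n]$ vertices besides $o$, and $tq\le n/(8\ell)=k/8$ beads. There remain $n':=n-1-tS\in[0.49n,0.55n]$ vertices.

Divide these as evenly as possible into $k-tq$ groups. Each group has between $0.49\ell-1$ and $\ell$ vertices. Together with $o$, it can therefore form a *short* necklace consisting of one bead of order $\lambda':=\lceil\ell/10\rceil$. The resulting bouquet has $n$ vertices and surplus $k$.

We check the condition of Lemma 6. Any two vertices are separated by at most $2q-1$ vertices. So $\mathrm{gain}(a,c)\le2qn\le\lambda^2/2$, which suffices for all $a\ne o$ on long necklaces.

Now let $a$ lie on a short necklace, possibly $a=o$. At most $q$ vertices separate $a$ from $c$, and each leaves $c$ in a component of size at most $\max\{S,\ell\}=S$. By (2), $\mathrm{gain}(a,c)\le qS\le\lambda'^2/2$. So the bouquet is a budget equilibrium.

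A vertex of the $j$th bead of a long necklace, other than $v_{j-1}$, is separated by $j$ vertices from each of the $n'$ remaining vertices. The average value of $j$ is $(q+1)/2\ge\mu/200$. By (1),
$$\mathrm{SC}(G)\ge\frac1n\cdot0.49n\cdot0.45n\cdot\frac\mu{200}\ge\frac{n\mu}{1000}.$$

**The logarithmic term.** Now let $\ell:=n/(k+1)\ge1000$. Put $d:=\lfloor\log(\ell/20)\rfloor$ and $s:=2^d-1\le\ell/20$. Take $\lfloor n/(2s)\rfloor$ perfect binary trees on $s$ vertices. Again $n'\in[0.49n,0.55n]$ vertices remain besides $o$.

If $k=0$, attach these to $o$ as one-vertex trees. Otherwise divide them evenly into $k$ groups, each of size between $0.49\ell-1$ and $2\ell$. Turn each group, together with $o$, into a one-bead necklace of order $\lceil\ell/10\rceil$. For $a$ on a bead,
$$\mathrm{gain}(a,c)\le\max\{s^2,2\ell\}\le\ell^2/400.$$
In both cases Lemma 6 applies.

The trees on $s$ vertices have at least $0.225n$ leaves in total. Each leaf is separated by $d$ vertices from each of the $n'$ remaining vertices. Hence $\mathrm{SC}(G)\ge nd/10=\Omega(n\log(2+\ell))$. ∎

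## 5 Uniform Vertex Destruction: Upper Bound

The linear bound for SE in [10] rests on a swap called a cycle extension. With ownership, that swap still gives the following.

**8 Lemma.** *In an ASE, a cutvertex owns all of its incident edges that lie on cycles.*

*Proof.* Suppose $a$ owns a cycle edge $ab$ and $b$ is a cutvertex. Let $c$ be a neighbor of $b$ that $b$ separates from $a$. After the swap $(a,b,c)$, the vertices $a$ and $b$ still lie on a common cycle. By Remark 4, no threat is created and the threat $(b,c)$ disappears. ∎

For a path $P$ in a graph $B$, let $B\setminus P$ arise by deleting the edges and inner vertices of $P$. Call $P$ an *ear* of $B$ if it has at least one edge, its inner vertices have degree $2$ in $B$, and $B\setminus P$ is two-connected.

**9 Lemma.** *A two-connected graph $B$ with $k(B)\ge2$ has $k(B)+1$ edge-disjoint ears.*

*Proof.* A graph is two-connected if and only if it can be built from a cycle by repeatedly attaching a new path at two distinct vertices [3, Sec. 3.1]. If $k(B)=2$, then $B$ consists of three paths with common ends, and each is an ear.

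Otherwise, let $B$ arise from a two-connected graph $B'$ by attaching a path $Q$ at $p$ and $q$. Then $Q$ is an ear of $B$. By induction, it suffices to find an ear of $B$ inside each ear $P$ of $B'$.

- If neither $p$ nor $q$ is an inner vertex of $P$, take $P$.
- If both are, take the segment between them.
- If only one is, say $p$, name the ends $x,y$ of $P$ so that $x\ne q$. Take the segment from $p$ to $y$.

In each case, what remains of $B$ is $B'\setminus P$ with one path attached at two distinct vertices. ∎

For a block $B$ of $G$ and a vertex $c$, let $\pi_B(c)$ be the first vertex of $B$ on any path from $c$ to $B$. The *branch* of $v\in B$ is $\pi_B^{-1}(v)$. The branches are connected and partition $V$, and only edges of $B$ join different branches.

**10 Proposition.** *Let $B$ be a cyclic block of an ASE $G$, and let $M$ be a set of cutvertices of $G$ in $B$. Let $c$ be a vertex with $z:=\pi_B(c)\in M$, and let $U$ be the union of the branches of the vertices of $B$ outside $M$. Then*
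$$|U|\ge f\sqrt{\mathrm{gain}(z,c)},$$
*where $f:=1$ if $k(B)=1$ and $|M|=2$, and $f:=\max\{0,k(B)+1-|M|\}$ otherwise. In particular, $f\ge1$ whenever $|M|\le2$.*

*Proof.* We may assume $f\ge1$ and $g:=\mathrm{gain}(z,c)>0$. A vertex separating $z$ from $c$ lies outside $B$ and separates all of $B$ from $c$. Hence every $a\in B$ has $\mathrm{gain}(a,c)\ge g$, and in particular is neither equal nor adjacent to $c$.

We choose $f$ edge-disjoint paths $P$ in $B$, with ends named $x$ and $y$, whose inner vertices have degree $2$ in $B$ and avoid $M$.

- (a) If $k(B)\ge2$, take $f$ of the ears from Lemma 9 with no inner vertex in $M$. This is possible since each vertex is an inner vertex of at most one of them. Name the ends so that $y\ne z$.
- (b) If $B$ is a cycle and $M=\{z\}$, obtain $P$ by deleting an edge $zy$ from $B$, and put $x:=z$.
- (c) If $B$ is a cycle and $M=\{x,z\}$, let $P$ be an arc from $x$ to $y:=z$.

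Let $W$ be the union of the branches of the inner vertices of $P$. The sets $W$ for different paths are disjoint subsets of $U$. So it suffices to prove $|W|^2\ge g$. Let $xp$ be the first edge of $P$.

**Case 1: $p$ owns $xp$.** By Lemma 8 we are in (a) or (b), so $B\setminus P$ is two-connected or a single edge. Consider the swap $(p,x,c)$.

If $p=y$, we are in (a), and $p$ and $x$ lie in the two-connected subgraph $B\setminus P$ of $G'$. Otherwise, follow $P$ from $y$ to $p$, take the edge $pc$, and continue to $z$ inside the branch of $z$. This path is attached to $B\setminus P$ at the distinct vertices $y$ and $z$. So again $p$ and $x$ lie in a two-connected subgraph of $G'$.

By Remark 4, the swap creates no threat and removes at least $g$. This case is therefore impossible.

**Case 2: $x$ owns $xp$.** Consider the swap $(x,p,c)$. In $G'-W$, the vertices $x$ and $y$ are connected and no vertex separates them. In (a) and (b), this is due to $B\setminus P$. In (c), the other arc forms a cycle with $xc$ and a $c$-$z$ path in the branch of $z$.

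Let $(u,w)$ be a new threat to $x$. By Remark 4, $u$ separates $x$ from $p$ in $G'$. So $p\ne y$, and $u$ lies on the part of $P$ from $p$ to $y$. In particular, $u\in W\cup\{y\}$.

The component of $p$ in $G'-u$ does not contain $y$, because either $u=y$ or $y$ is still connected to $x$. Since $y$ is the only neighbor of $W$ in $G'$, we get $w\in W$. As $u\ne w$, there are at most $|W|^2$ new threats. At least $g$ threats disappear, so $|W|^2\ge g$. ∎

**11 Theorem.** *Let $G$ be a connected ASE for the uniform vertex destroyer, with $n$ vertices and surplus $k$. Then any two vertices are separated by $O(\Phi(n,k))$ vertices, and $\mathrm{SC}(G)=O(n\,\Phi(n,k))$.*

*Proof.* A vertex that separates two others either equals $r$ or separates one of them from $r$. By (1), it thus suffices to bound the number of vertices separating $r$ from an arbitrary $w\ne r$.

Let these be $u_1,\dots,u_{h-1}$, in order from $r$, and put $u_0:=r$ and $u_h:=w$. We may assume $h\ge6$. For $1\le i\le h$, let $B_i$ be the block containing $u_{i-1}$ and $u_i$, and put $s_i:=|D(u_i)|$. The blocks $B_i$ are distinct, and $n/2\ge s_1>\dots>s_h\ge1$. Put
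$$\sigma:=s_4+s_5+\dots+s_h.$$

**Claim 1.** *If $3\le i<h$ and $B_i$ is a bridge, then $s_{i+1}\le s_i/2$.*

Suppose $a$ owns a bridge $ab$. Let $H$ be the side of $b$, and let $c\ne b$ be a vertex of $H$ sharing a block with $b$. After the swap $(a,b,c)$, only $c$ separates $a$ from $b$. Remark 4 therefore gives
$$|\text{component of }c\text{ in }H-b|\le|\text{component of }b\text{ in }H-c|.\tag{3}$$
For $(a,b,c)=(u_i,u_{i-1},u_{i-2})$, the left side is $n-s_{i-1}\ge n/2$ and the right side is below $s_{i-2}\le n/2$. So $u_i$ cannot own $B_i$. Applying (3) to $(u_{i-1},u_i,u_{i+1})$ gives $s_{i+1}\le s_i-s_{i+1}$, as claimed.

**Claim 2.** *If $2\le i<h$ and $B_i$ is cyclic, then $s_{i-1}-s_i\ge\sqrt{(i-2)n/2}$.*

Apply Proposition 10 with $M=\{u_{i-1},u_i\}$ and $c=r$. Then $z=u_{i-1}$ and $U\subseteq D(u_{i-1})\setminus D(u_i)$. Each of $u_1,\dots,u_{i-2}$ contributes at least $n/2$ to $\mathrm{gain}(z,r)$. The claim follows.

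**Claim 3.** *If $k\ge1$, then $\sigma\le18n^2/k^2$.*

Here we use all cyclic blocks of $G$. Let $\gamma$ be their number and let $B$ be one of them. It contains at most two of $u_1,\dots,u_{h-1}$. Every other $u_j$ separates $B$ from $r$ or from $w$, and the components of $r$ and of $w$ in $G-u_j$ both have at least $s_{j+1}$ vertices. Hence
$$\mathrm{gain}(\pi_B(r),r)+\mathrm{gain}(\pi_B(w),w)\ge\sigma.$$
Choose $c_B\in\{r,w\}$ such that $z_B:=\pi_B(c_B)$ satisfies $\mathrm{gain}(z_B,c_B)\ge\sigma/2$. Then $c_B\notin B$, so $z_B$ is a cutvertex.

Let $N_B$ be the set of cutvertices in $B$ whose branches contain another cyclic block. Let $Y_B$ be the union of the remaining branches of $B$. The sets $Y_B$ are pairwise disjoint: for $B'\ne B$, the set $Y_B$ lies in the branch of $B'$ that contains $B$.

Root the block-cutvertex tree at a cyclic block. Each other cyclic block has one parent. For each child $v\in N_B$ of a cyclic block $B$, pick a topmost cyclic block below $v$. No block is picked twice, and the root is never picked. Thus $\sum_B|N_B|\le2(\gamma-1)$.

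Put $M_B:=N_B\cup\{z_B\}$. We have $z_B\notin N_B$ only if $Y_B$ contains $r$ or $w$, which holds for at most two blocks. Therefore $\sum_B|M_B|\le2\gamma$.

Apply Proposition 10 to each triple $(B,M_B,c_B)$, and let $F$ be the sum of the resulting numbers $f$. Then
$$F\ge\sum_B\big(k(B)+1-|M_B|\big)\ge k-\gamma.$$
Since every $M_B$ is non-empty, at most $\gamma/2$ blocks have $|M_B|\ge3$. So $F\ge\gamma/2$ as well, and together these give $3F\ge k$. The sets $U\subseteq Y_B$ are disjoint, so $n\ge(k/3)\sqrt{\sigma/2}$. This proves the claim.

Now let $p$ of the blocks $B_5,\dots,B_{h-1}$ be bridges and $q$ be cyclic, so that $h=p+q+5$. By Claim 1, $2^p\le s_5\le\min\{n,\sigma\}$. If $k=0$, then $q=0$ and we are done. For $k\ge1$, Claim 3 gives
$$p\le\log(18n^2/k^2)=O\big(\log(2+\tfrac n{k+1})\big).$$

Each cyclic block contributes to the surplus, so $q\le k$. Moreover, Claims 2 and 3 give
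$$\frac{18n^2}{k^2}\ge\sigma\ge\sum_{i=5}^{h}(i-4)(s_{i-1}-s_i)\ge\sqrt{\frac n2}\,\sum_{j=1}^qj^{3/2}\ge\frac25\sqrt{\frac n2}\;q^{5/2}.$$
Hence $q\le6n^{3/5}k^{-4/5}$. Altogether $q\le6\mu(n,k)$ and $h=O(\Phi(n,k))$. ∎

**12 Corollary.** *Under the uniform vertex destroyer, for all $n\ge3$ and $0\le k\le\binom{n-1}2$, the maximum social cost of a connected ASE with $n$ vertices and $n-1+k$ edges is $\Theta(n\,\Phi(n,k))$. This is $O(n)$ if and only if $k=\Omega(n)$. The maximum over all $k$ is $\Theta(n^{4/3})$. The same statements hold for connected budget equilibria.*

*Proof.* Combine Theorems 7 and 11. The function $\Phi$ is bounded exactly when $n/(k+1)$ is. Finally, $\mu(n,k)\le n^{1/3}$ for all $k$, and $\mu(n,k)=k$ for $k=\lfloor n^{1/3}\rfloor$. ∎
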